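# Inverse Reinforcement Learning through Perturbed Dynamics for Stationary Experts with an Unknown Policy Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse Reinforcement Learning (IRL) usually needs a model of how the expert turns a reward into a policy. We study an expert that maximizes its return minus an unknown cost over an unknown class of stationary Markov policies. The class and the cost are arbitrary, except that they do not depend on the dynamics. The discount factor is known. For finite problems with nonconstant state rewards we prove a dichotomy: on any connected open set of positive transition models, either the expert always plays the same policy, or its policies determine the reward up to a positive affine map. For linear rewards on general state spaces we prove a stability bound governed by one coefficient, which measures how visibly the expert responds to small random resets. The bound yields a model-free algorithm that fits no policy and solves no direct problem. If the expert's suboptimality is inverse-polynomially small, the algorithm recovers the reward at a cost that is polynomial, of high degree, in the reward and perturbation dimensions, the horizon, the inverse accuracy and the inverse coefficient. Finally, we show that the dichotomy fails for history-dependent policies.

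## Introduction

Real experts are seldom optimal among all policies. A controller has a fixed architecture, an operator sees only part of the state, and a person prefers rules that are easy to follow. The Gradient IRL (GIRL) algorithm of Pirotta and Restelli (2016) accommodates such experts. It only asks that the policy gradient vanish within a parametric class, and it then recovers the reward without solving a direct problem.

However, the learner has to supply the class. If the learner's parametrization contains a direction in which the expert cannot move, the gradient of the true reward need not vanish. If nothing is known about the class, one environment reveals nothing, since the class might consist of the demonstrated policy alone. For completely unrestricted planners, even observing every environment does not help (Armstrong and Mindermann 2018).

This paper shows that it is enough for the expert to be the best in *some* fixed class of stationary policies, possibly after paying a fixed cost for each policy, and to react when the dynamics change. Certain small changes of the dynamics leave the return of the current policy untouched and act only as an incentive to deviate from it. Two different rewards disagree on the sign of one of these incentives. If both explain the expert, then the expert cannot move. The difficulty is to make this argument work when the class is nonconvex or discrete and the expert's response has no regularity.

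We obtain three results.

- In finite problems with positive transitions, any change of policy on a connected open set of dynamics identifies a nonconstant state reward, together with the costs of the policies used (Theorem 4). No genericity, convexity or smoothness is assumed.
- On general state spaces, two linear rewards that nearly explain a visibly responsive expert are close (Theorem 2).
- Under the same kind of condition, polynomially many demonstrations and linear programming recover the reward (Theorem 9). The bound involves no complexity measure of the policy class.

## Preliminaries

Consider a Markov decision process without reward $\langle\mathcal S,\mathcal A,\mathcal P,\gamma,D\rangle$, with measurable state and action spaces, known discount factor $\gamma\in(0,1)$ and initial distribution $D$. Unless stated otherwise, policies are stationary and Markov. They may be deterministic.

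We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the entrywise $\ell^1$ norm. The letter $C$ denotes absolute constants that may change from line to line. Rewards have the form $\omega\cdot\phi(s,a)$, with known features $\phi(s,a)\in\mathbb R^q$ and $|\phi|\le1$. Returns and value functions are multiplied by $1-\gamma$, so they are bounded by $|\omega|$.

**Perturbed Dynamics** Fix *tags* $\psi_0,\dots,\psi_k:\mathcal S\times\mathcal A\to[-1,1]$, with $\psi_0\equiv1$ and $k\ge1$. Fix *probes* $\mu_0,\dots,\mu_m$, which are distributions on $\mathcal S$, with $m\ge2$. Let $0<\sigma\le(1-\gamma)/(100m)$. An *environment* is a matrix $X\in\mathcal X=[-4,4]^{(k+1)\times m}$, and its dynamics are
$$\mathcal P_X(\cdot|s,a)=\mathcal P(\cdot|s,a)+\sigma\sum_{i=0}^k\sum_{j=1}^mX_{ij}\,\psi_i(s,a)\,(\mu_j-\mu_0).$$
We assume that these are transition kernels. Any system takes this form, for small $\sigma$, after adding an arbitrarily small probability of a reset to each probe. The matrix $X$ then adjusts the reset probabilities. The learner need not know $\mathcal P$.

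Let $J(X,\pi;\omega)$ be the return of $\pi$ from $D$, and let $V_X^\pi$ be its value function. Let $u_i(X,\pi)$ be the return of $\pi$ for the reward $\psi_i$, so that $u_0=1$. Define
$$v_j(X,\pi;\omega)=\frac{\gamma\sigma}{1-\gamma}\int V_X^\pi\,\mathrm d(\mu_j-\mu_0).$$
By linearity, $v=N(X,\pi)\omega$ for an $m\times q$ matrix $N$. Note that $|u_i|\le1$ and $|v|_1\le|\omega|/50$. The following is a form of the simulation lemma (Kearns and Singh 2002).

**Lemma 1.** *For $X,X+Y\in\mathcal X$,*
$$J(X+Y,\pi;\omega)-J(X,\pi;\omega)=u(X,\pi)^{\mathrm T}\,Y\,v(X+Y,\pi;\omega).\tag{1}$$
*Moreover, when $X$ moves by $Y$ and $\pi$ is fixed, each $u_i$ changes by at most $|Y|_1$, while $J$ and $v$ (in $\ell^1$) change by at most $|\omega||Y|_1$.*

*Proof.* Subtracting the two Bellman equations gives
$$V^\pi_{X+Y}-V^\pi_X=\gamma(I-\gamma\mathcal P_X^\pi)^{-1}(\mathcal P^\pi_{X+Y}-\mathcal P^\pi_X)V^\pi_{X+Y}.$$
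Integration against $D$ yields (1) and the bound for $J$. This bound holds for every bounded reward and every initial distribution. Applying it to $\psi_i$ and to the probes gives the other claims. ∎

**The Expert** In environment $X$ the expert plays a policy $\pi_X$. Our model is that $\pi_X$ maximizes
$$J(X,\pi;\omega)-c(\pi)\qquad\text{over }\pi\in\Pi,\tag{2}$$
up to an error $\eta\ge0$. The class $\Pi$ and the cost $c:\Pi\to\mathbb R$ are unknown and do not depend on $X$. Examples include networks with weight decay, decision trees with a size penalty, and memoryless policies based on unknown sensors.

We only use one consequence of (2). We say that $\omega$ *explains the expert within $\eta$* on a set of environments if there are numbers $c_X$ such that, for all $X,X'$ in the set,
$$J(X,\pi_X;\omega)-c_X\ \ge\ J(X,\pi_{X'};\omega)-c_{X'}-\eta.\tag{3}$$
Different rewards may use different costs. Quantities that appear under an expectation are assumed measurable. In Theorem 4 this will be automatic.

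## Response-Based Inverse Reinforcement Learning

Every reward explains an expert that never changes its policy, so we need to measure how much the expert reacts. Let $X$ be uniform on $[-1,1]^{(k+1)\times m}$. Independently, let $Z$ be a matrix with a single nonzero entry, whose position is uniform and whose value is uniform on $[-1,1]$. For an integer $L\ge1$, put $X_l=X+(l/L)Z$ and $\pi_l=\pi_{X_l}$. The *response coefficient* is
$$\Delta_L=\mathbb E\sum_{l=0}^{L-1}\kappa_l^2\,\big|u(X_l,\pi_{l+1})-u(X_l,\pi_l)\big|_1,\qquad \kappa_l=\min_{|\zeta|=1}|N(X_l,\pi_l)\zeta|.$$
Each term compares two policies in the same environment, so only changes of policy count. The weight $\kappa_l$ measures how well the probes distinguish rewards. The coefficient depends on the expert's behavior alone.

**Theorem 2 (Stability).** *Let the unit vectors $\omega$ and $\omega'$ both explain the expert within $L^{-3}$ on $\mathcal X$. If $\Delta_L>0$, then*
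$$|\omega-\omega'|\le C\left(\frac{km^2}{\Delta_L}\right)^3L^{-1/7}.$$

In particular, if $\Delta_L$ does not tend to zero, at most one unit vector explains the expert exactly. We prove the theorem after discussing its consequences.

**Meaning of the Response** The mechanism is easiest to see for a smooth expert of the kind considered by GIRL.

**Proposition 3.** *Let $\Pi=\{\pi_\theta\}$, with $J,u,v,c$ of class $C^2$ in $(X,\theta)$. Suppose that the expert follows the branch $\theta(X)$ of stationary points of (2) through a point $\theta_0$ at $X=0$, where the Hessian is $-H\prec0$. Fix $i\ge1$ with $w=\nabla_\theta u_i(0,\theta_0)\ne0$, and put $t=u_i(0,\theta_0)$. Let $Y^j$ have entry $1$ at $(i,j)$, entry $-t$ at $(0,j)$, and zeros elsewhere. Then*
$$\frac{\mathrm d}{\mathrm dh}\,u_i\big(hY^j,\theta(hY^j)\big)\Big|_{h=0}=(w^{\mathrm T}H^{-1}w)\,\big(N(0,\theta_0)\omega\big)_j.$$

*Proof.* By (1), the perturbation adds $h\,(u_i(0,\theta)-t)\,v_j(hY^j,\theta)$ to the objective. Implicit differentiation gives $\mathrm d\theta/\mathrm dh=H^{-1}w\,v_j$ at $h=0$. Identity (1) for the reward $\psi_i$ shows that $u_i(hY^j,\theta_0)=t$ for all small $h$. The chain rule concludes the proof. ∎

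The unknown class and cost enter only through one positive factor. If $N$ is injective, these $m$ slopes give the direction of $\omega$. Theorem 2 covers experts for which no such slopes exist.

## Finite Settings

Let $\mathcal S$ and $\mathcal A$ be finite, and let the reward $r$ depend on the state. Open sets of transition models are understood relative to the affine space in which they lie.

**Theorem 4 (Dichotomy).** *Let $U$ be a connected open set of transition models with positive entries. Let $r$ be nonconstant, and suppose that for every $\mathcal P\in U$ the policy $\pi_{\mathcal P}$ maximizes the return for $r$ minus $c$ over a class $\Pi$ of stationary Markov policies. Then one of the following holds.*

1. *The policy $\pi_{\mathcal P}$ is the same throughout $U$, and every reward explains it.*
2. *Every triple $(r',\Pi',c')$ with nonconstant $r'$ for which the same policies are maximizers satisfies $r'=\lambda r+b$, with $\lambda>0$ and $b\in\mathbb R$. Moreover, $c'-\lambda c$ is constant on the demonstrated policies.*

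**The Response in Finite Problems** We first bound $\Delta_L$ from below. As tags $\psi_1,\dots,\psi_k$, take the indicators of all state-action pairs. As probes $\mu_1,\dots,\mu_m$, take all point masses, and let $\mu_0$ be any one of them. Identify rewards with vectors of zero sum, so that $q=m-1$. Suppose that all transition probabilities are at least $p>0$ on $\mathcal X$. Put
$$\beta=\mathbb E|\pi_X-\pi_{X'}|_1,$$
where $X,X'$ are independent and uniform on $[-1,1]^{(k+1)\times m}$. Then, for every $L$,
$$\Delta_L\ge\frac{\gamma^3\sigma^2p}{128\,(k+1)\,m^2}\,\beta.\tag{4}$$

This follows from three estimates and the triangle inequality along $X_0,\dots,X_L$.

First, write $\operatorname{sp}$ for the maximum minus the minimum of a vector. Since $(1-\gamma)r=V-\gamma\mathcal P_X^\pi V$, we have $\operatorname{sp}V\ge(1-\gamma)\operatorname{sp}r/2$. A unit vector of zero sum has $\operatorname{sp}r\ge m^{-1/2}$. Hence $\kappa_l\ge\gamma\sigma/(4\sqrt m)$.

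Second, $(u_1,\dots,u_k)$ is the normalized state-action occupancy, and every state has occupancy at least $\gamma p$. Hence $|u(X,\pi')-u(X,\pi)|_1\ge\frac{\gamma p}{2}|\pi'-\pi|_1$.

Third, pass from $X$ to $X'$ one coordinate at a time, each time through the midpoint. For independent uniform $x,x'\in[-1,1]$, the density of $(x,(x'-x)/2)$ is at most twice the uniform density on $[-1,1]^2$. Hence $\beta\le4(k+1)m\,\mathbb E|\pi_{X+Z}-\pi_X|_1$.

*Proof of Theorem 4.* Center and rescale $r,r'$ to unit vectors $\omega,\omega'$, and rescale the costs accordingly. Fix $\mathcal P\in U$, and take $\sigma$ so small that all $\mathcal P_X$ lie in $U$.

The optimal value $W(X)$ of (2) is Lipschitz, so it is differentiable almost everywhere. At any interior point of differentiability, the function $J(\cdot,\pi_X;\omega)-c(\pi_X)$ touches $W$ from below. Therefore
$$\nabla W(X)=u(X,\pi_X)\,v(X,\pi_X;\omega)^{\mathrm T}.\tag{5}$$
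Since $u_0=1$ and $v\ne0$, this matrix determines $u$, and hence $\pi_X$. In particular, the expert and its costs are measurable.

Suppose that $\omega\ne\omega'$. Theorem 2 gives $\Delta_L\to0$, so $\beta=0$ by (4). Thus $\pi_X$ equals one policy $\pi^*$ almost everywhere on $[-1,1]^{(k+1)\times m}$. By continuity, $W=J(\cdot,\pi^*;\omega)-c(\pi^*)$ on this whole cube. Now (5) gives $\pi_X=\pi^*$ at every interior point. The map $X\mapsto\mathcal P_X$ is open, so the expert is constant near $\mathcal P$. As $\mathcal P$ was arbitrary and $U$ is connected, the first case holds.

If $\omega=\omega'$, the two optimal values have the same gradient almost everywhere, by (5). They therefore differ by a constant on $U$, and so do $c(\pi_{\mathcal P})$ and $c'(\pi_{\mathcal P})$. ∎

**Experts with Memory** The restriction on the policies cannot simply be dropped.

**Proposition 5.** *Let $\mathcal S=\{1,\dots,m\}$ with $m\ge3$, let $|\mathcal A|\ge2$, and let $D$ be concentrated on state $1$. Let $U$ be any nonempty open set of positive transition models, and let $z\neq0$ be a row vector of zero sum. There is an expert that uses two history-dependent policies, each on an open part of $U$, and is explained exactly by every state reward with $zr>0$.*

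*Proof.* Let $\bar{\mathcal P}$ be the transition matrix of the uniform policy, and put $b_s=\mathcal P(\cdot|s,1)-\mathcal P(\cdot|s,2)$. Let $G$ be the determinant of $b_1,\dots,b_{m-1}$ in the space of vectors of zero sum. Cramer's rule gives polynomials $F_s$ in $\mathcal P$ with
$$G\,z(I-\gamma\bar{\mathcal P})=\sum_{s<m}F_s\,b_s.$$

Let $\mathcal L_s$ be the real span of the products of transition probabilities along finite paths from $1$ to $s$. Then $\mathcal L_1$ is a ring of polynomials. Let $K$ be its fraction field, and put $p_s=\mathcal P(s|1,1)$. Each quantity $p_s\mathcal P(s'|s,a)/p_{s'}$ is a ratio of two loops at state $1$, so it lies in $K$. For $a=1$ these quantities form a matrix similar to $\mathcal P(\cdot|\cdot,1)$, whose fixed vectors are exactly the multiples of $(p_s)_s$. Since $p_1\in K$, all $p_s$ lie in $K$, and hence so do all entries of $\mathcal P$. Clearing denominators in the fractions $F_s/p_s$ gives a nonzero polynomial $T$ with $TF_s\in\mathcal L_s$ for all $s<m$.

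We can therefore write $TF_s=\sum_\xi e_\xi\Pr(\xi)$ with real coefficients $e_\xi$. Here $\xi$ ranges over finitely many histories ending in $s$, and probabilities refer to the uniform policy. Consider the two policies that act uniformly, except that after $\xi$ they play action $1$ and action $2$, respectively. If $\xi$ has $\tau$ transitions, their returns differ by
$$(1-\gamma)\gamma^{\tau+1}\Pr(\xi)\,b_s(I-\gamma\bar{\mathcal P})^{-1}r.$$
Mix these pairs with weights proportional to $|e_\xi|\gamma^{-\tau}$, reversing a pair when $e_\xi<0$. This gives two history-dependent policies, independent of $\mathcal P$, whose returns differ by a positive constant times $TG\cdot zr$.

The polynomial $TG$ is nonzero and vanishes when $b_1=0$, so it is nonconstant on $U$. Let the expert choose the first policy exactly when $TG$ exceeds a threshold strictly inside its range on $U$. Whenever $zr>0$, a suitable difference of costs makes this choice optimal. ∎

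## An Analysis of Competing Explanations

We now prove Theorem 2. The argument varies four entries of $X$ at a time, which is why the final bounds are polynomial in the dimensions. Let $Q_1=[-1,1]^4$ and $Q_3=[-3,3]^4$. In Lemmas 6–8, probabilities and expectations refer to a uniform point $x\in Q_1$.

**Lemma 6.** *Let $F$ be convex on $Q_3$, with Lipschitz constant bounded by an absolute constant.*

*(a) For $0<h\le1$ there is a function $T\ge0$ with $\mathbb ET\le Ch^2$ such that $F(x+Y)+F(x-Y)-2F(x)\le T(x)$ for all $x\in Q_1$ and $|Y|\le h$.*

*(b) Let $0<\lambda\le1$ and $A>0$. Suppose that every $x$ in an event $\mathcal E$ admits a coordinate two-plane and a vector $p$ such that*
$$F(x+Y)\ge F(x)+p\cdot Y+\lambda|Y|-A$$
*for all $Y$ in that plane with $|Y|\le1$. Then $\Pr(\mathcal E)\le CA^2/\lambda^4$.*

*Proof.* (a) Take
$$T(x)=\sum_{n=1}^4\big[F(x+2he_n)+F(x-2he_n)-2F(x)\big].$$
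The second difference is a nonnegative, even and convex function of $Y$. The ball of radius $h$ lies in the convex hull of the points $\pm2he_n$. This gives the pointwise bound. Integrating the $n$-th term along $e_n$ leaves two integrals of first differences over intervals of length $2h$. Each is at most $Ch^2$ in absolute value.

(b) Put $R=2A/\lambda$. The claim is trivial if $R>1$. Otherwise fix one of the six coordinate planes, and restrict $F$ to a translate of it. Consider a point $x$ of this translate at which the hypothesis holds for this plane. We may take $p$ in the plane.

If $|p'-p|<\lambda/2$, then $F(x+Y)-p'\cdot Y>F(x)$ on the circle $|Y|=R$. Hence $p'$ is a subgradient at some point of the open disc of radius $R$ around $x$. The subgradients on this disc thus cover an area of at least $\lambda^2/C$.

Disjoint discs share only a null set of subgradients, because a shared subgradient is a point where the convex conjugate is not differentiable. All these subgradients are bounded by $C$. A $2R$-separated set of such points $x$ therefore has at most $C/\lambda^2$ elements. Taking a maximal one shows that these points occupy an area of at most $CR^2/\lambda^2$. Integrate over the translates and sum over the six planes. ∎

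**Two Explanations on a Block** Let $x\in Q_3$ collect the entries of $X$ in rows $\{0,i\}$ and columns $\{j,j'\}$, up to a fixed translation. For a family of policies, let $f_\pi(x)$ and $f'_\pi(x)$ be return minus cost under two explanations with unit weights. Write $t_\pi=u_i(\cdot,\pi)$. Let $v_\pi,v'_\pi\in\mathbb R^2$ be the coordinates $j,j'$ of the two vectors $v$.

The quantities $t_\pi,v_\pi,v'_\pi$ have norm at most $1$ and are $2$-Lipschitz in $x$. For an increment $Y=(y,z)\in\mathbb R^2\times\mathbb R^2$, identity (1) reads
$$f_\pi(x+Y)-f_\pi(x)=\big(y+t_\pi(x)z\big)\cdot v_\pi(x+Y).\tag{6}$$
So $f_\pi$ has gradient $g_\pi=(v_\pi,t_\pi v_\pi)$, with Taylor remainder at most $3|Y|^2$. The same holds for $f'_\pi$, *with the same* $t_\pi$.

Put $W=\sup_\pi f_\pi$ and $W'=\sup_\pi f'_\pi$. Define the total regret
$$\rho(x,\pi)=\big(W(x)-f_\pi(x)\big)+\big(W'(x)-f'_\pi(x)\big).$$

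**Lemma 7 (Rigidity).** *Let $\delta>0$. Suppose that $\rho(x,\pi_x)\le\delta$ for all $x\in Q_3$, and that a second choice of policies $\tilde\pi_x$ satisfies $\mathbb E\rho(x,\tilde\pi_x)\le\delta$. Let $t,v,v'$ refer to $\pi_x$ and let $\tilde t$ refer to $\tilde\pi_x$, all evaluated at $x$. Then*
$$\mathbb E\,|\tilde t-t|\,|v|\le C\delta^{1/2},\qquad \mathbb E\,|\tilde t-t|\,|\det(v,v')|\le C\delta^{4/7}.$$

The exponent $1/2$ is the usual behavior near a smooth maximum. What matters is that a second explanation forces a larger exponent.

*Proof.* We may assume $\delta\le1$. Set
$$\Lambda=|\tilde t-t|\,|\det(v,v')|,\qquad \alpha=2\delta+2\rho(x,\tilde\pi_x),$$
so that $\Lambda\le2$ and $\mathbb E\alpha\le4\delta$. The function $F=W+W'+6|x|^2$ is convex and $C$-Lipschitz. For any two policies $\pi,\pi'$ we have $W+W'\ge f_\pi+f'_{\pi'}$, and therefore
$$F(x+Y)\ge F(x)+\big(g_\pi(x)+g'_{\pi'}(x)+12x\big)\cdot Y-\rho(x,\pi)-\rho(x,\pi').\tag{7}$$

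*Step 1: nearby policies have nearby gradients.* Fix $h\in[\sqrt\delta,1]$ and take $T$ from Lemma 6(a). With all quantities evaluated at $x\in Q_1$, let
$$\Gamma(\pi)=|g_\pi-g_{\pi_x}|+|g'_\pi-g'_{\pi_x}|.$$
Since $(t_\pi-t)v=(t_\pi v_\pi-tv)-t_\pi(v_\pi-v)$, we have
$$|v_\pi-v|+|v'_\pi-v'|\le\Gamma(\pi),\qquad |t_\pi-t|\,(|v|+|v'|)\le2\Gamma(\pi).\tag{8}$$
Add (7) at $Y$ for the pair $(\pi,\pi_x)$ to (7) at $-Y$ for $(\pi_x,\pi_x)$, and maximize over $|Y|\le h$. Repeat with $(\pi_x,\pi)$ in place of $(\pi,\pi_x)$. Together these give
$$h\,\Gamma(\pi)\le2T+2\rho(x,\pi)+6\delta.\tag{9}$$
With $\pi=\tilde\pi_x$ and $h=\sqrt\delta$, inequalities (8) and (9) prove the first claim.

Now let $\pi=\pi_{x+Y}$ with $|Y|\le h/4$. Comparing $\pi$ with $\pi_x$ at $x+Y$ and expanding around $x$ gives $\rho(x,\pi)\le2\delta+h\Gamma(\pi)/4+h^2$. Substitute this in (9), and define $\theta=(T+\alpha+h^2)/h$. We obtain
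$$\Gamma(\tilde\pi_x)\le C\theta,\qquad\Gamma(\pi_{x+Y})\le C\theta,\qquad h\le\theta,\qquad\mathbb E\theta\le Ch.\tag{10}$$

*Step 2: an incentive on which the rewards disagree.* We claim that
$$\Lambda\le C(\alpha/h+\theta^2).\tag{11}$$
This is trivial if $v+v'=0$. Otherwise choose a unit vector $b\perp v+v'$ with $(\tilde t-t)\,b\cdot v\ge0$. Put $Y=\frac h8(-tb,b)$. By (6), every policy satisfies
$$f_\pi(x+Y)-f_\pi(x)=\tfrac h8\,(t_\pi(x)-t)\;b\cdot v_\pi(x+Y),$$
and likewise for $f'_\pi$. For $\pi_x$ both increments vanish. Use $\tilde\pi_x$ to bound $W(x+Y)$ from below, and use $\pi_x$ to bound $W'(x+Y)$. By (8) and (10),
$$(W+W')(x+Y)-(W+W')(x)\ge\tfrac h8|\tilde t-t|\,|b\cdot v|-Ch\theta|\tilde t-t|-\alpha.$$

On the other hand, the single policy $\hat\pi=\pi_{x+Y}$ attains $W+W'$ at $x+Y$ up to $\delta$. Because $b\cdot(v+v')=0$, the same difference is at most $\delta+Ch\theta\,|t_{\hat\pi}(x)-t|$. Hence
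$$|\tilde t-t|\,|b\cdot v|\le C\alpha/h+C\theta\big(|\tilde t-t|+|t_{\hat\pi}(x)-t|\big).$$
Multiply by $|v+v'|\le2$. The left side becomes $\Lambda$, and (8) and (10) give (11).

*Step 3: large responses are rare.* Inequality (11) is weak where $\theta$ is large, for instance near a jump of the policy. To control such points, let $M$ be the $2\times4$ matrix with rows $g_{\tilde\pi_x}-g_{\pi_x}$ and $g'_{\tilde\pi_x}-g'_{\pi_x}$. Maximize (7) over the four pairs formed from $\pi_x$ and $\tilde\pi_x$. If $p$ is the average of the four slopes, this gives
$$F(x+Y)\ge F(x)+p\cdot Y+\tfrac12|MY|-\alpha.\tag{12}$$

For every $b\in\mathbb R^2$,
$$M\,(-\tilde tb,\,b)=(\tilde t-t)\,(b\cdot v,\ b\cdot v').$$
The matrix with rows $v,v'$ has norm at most $\sqrt2$, and $|(-\tilde tb,b)|\le\sqrt2|b|$. So the singular values $s_1\ge s_2$ of $M$ satisfy $s_2\ge\Lambda/2$. By the Cauchy–Binet formula, some $2\times2$ submatrix of $M$ has determinant at least $s_1s_2/\sqrt6$ in absolute value. Its norm is at most $s_1$. Thus $|MY|\ge\Lambda|Y|/5$ on the corresponding coordinate plane.

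Apply Lemma 6(b) to (12) on the event $\{\Lambda\ge\lambda,\ \alpha\le A\}$, and Markov's inequality to $\alpha$. With $A=(\delta\lambda^4)^{1/3}$,
$$\Pr(\Lambda\ge\lambda)\le CA^2/\lambda^4+4\delta/A\le C\big(\sqrt\delta/\lambda\big)^{4/3}.$$
Consequently, every event $\mathcal E$ satisfies
$$\mathbb E[\Lambda\mathbf 1_{\mathcal E}]\le\int_0^\infty\min\Big\{\Pr(\mathcal E),\,C\big(\sqrt\delta/\lambda\big)^{4/3}\Big\}\,\mathrm d\lambda\le C\sqrt\delta\,\Pr(\mathcal E)^{1/4}.\tag{13}$$

*Step 4: combination.* Use (11) where $\theta\le\theta_0$, and (13) where $\theta>\theta_0$. By (10),
$$\mathbb E\Lambda\le C\Big(\delta/h+\theta_0h+\sqrt\delta\,(h/\theta_0)^{1/4}\Big).$$
The choice $h=\delta^{3/7}$ and $\theta_0=\delta^{1/7}$ makes all three terms equal to $\delta^{4/7}$. ∎

**From Blocks to the Reward** A *slice* is specified by a block $\{0,i\}\times\{j,j'\}$ with $i\ge1$ and $j<j'$, by values in $[-1,1]$ for the entries outside the block, and by a direction $Z$ as in the definition of $\Delta_L$. Its environments $X_l(x)$, for $x\in Q_3$ and $0\le l\le L$, are obtained by placing $x$ in the block and adding $(l/L)Z$. They all lie in $\mathcal X$.

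Let a policy $\pi_l=\pi_l(x)$ be assigned to each pair $(x,l)$. Put
$$d_l=|u_i(X_l,\pi_{l+1})-u_i(X_l,\pi_l)|,$$
and let $N_l$ consist of rows $j,j'$ of $N(X_l,\pi_l)$.

**Lemma 8.** *If the unit vectors $\omega,\omega'$ explain these policies within $L^{-3}$ on the slice, then*
$$\mathbb E\sum_{l<L}d_l\,|\det(N_l\omega,N_l\omega')|\le CL^{-1/7},\qquad \mathbb E\sum_{l<L}d_l\,|N_l\omega|\le C\big(|\omega+\omega'|+L^{-1}\big)^{1/2}.$$

*Proof.* Take as the family all policies assigned on the slice, with their costs. Write $\bar\omega=\omega+\omega'$ and $\bar J=J(\cdot,\cdot;\bar\omega)$. Applying (3) at $X_l$ and at $X_{l+1}$ gives
$$\rho(X_l,\pi_{l+1})\le4L^{-3}+\big[\bar J(X_{l+1},\pi_{l+1})-\bar J(X_l,\pi_{l+1})\big]-\big[\bar J(X_{l+1},\pi_l)-\bar J(X_l,\pi_l)\big].$$
Let $G_l=u(X_l,\pi_l)^{\mathrm T}Z\,v(X_l,\pi_l;\bar\omega)$, so that $|G_l|\le|\bar\omega|$. By Lemma 1, the two brackets equal $G_{l+1}/L$ and $G_l/L$, each up to an error of $|\bar\omega|/L^2$. The main terms telescope. Hence the numbers $\delta_l=2L^{-3}+\mathbb E\rho(X_l,\pi_{l+1})$ satisfy
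$$\frac1L\sum_{l<L}\delta_l\le6L^{-3}+4|\bar\omega|L^{-2}.$$
Apply Lemma 7 for each $l$, with $\pi_x=\pi_l$, $\tilde\pi_x=\pi_{l+1}$ and $\delta=\delta_l$. Sum over $l$, using the concavity of $\delta^{4/7}$ and $\delta^{1/2}$. ∎

*Proof of Theorem 2.* Average Lemma 8 over $Z$ and over the entries outside the block. Then sum over the blocks, of which there are at most $km^2$.

The absolute $2\times2$ minors of $(N\omega,N\omega')$ sum to at least the area spanned by these two vectors. At $(X_l,\pi_l)$ this area is at least $\kappa_l^2|\omega-\omega'||\omega+\omega'|/2$. Similarly, the sum of $|N_l\omega|$ over $j<j'$ is at least $\kappa_l\ge\kappa_l^2$. With $d=\Delta_L/(km^2)$ we obtain
$$d\,|\omega-\omega'|\,|\omega+\omega'|\le CL^{-1/7},\qquad d^2\le C\big(|\omega+\omega'|+L^{-1}\big).\tag{14}$$
The second inequality gives $d\le C$. Multiplying it by $d|\omega-\omega'|$ and using the first gives $d^3|\omega-\omega'|\le CL^{-1/7}$. ∎

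## Approximated Returns

We now give the learner only finitely many demonstrations. In each chosen environment $X$, the expert commits to $\pi_X$. The learner observes tags and features along independent rollouts of this policy, started from $D$ or from a probe. When the perturbation is implemented by resets, a rollout from a probe is simply the continuation of a trajectory after a reset.

**Evaluation without a Model** Inequality (3) involves the return of a policy in environments where it was never demonstrated. Let $B(X,\pi)$ be the $m\times(k+1)$ matrix whose column $i$ is the vector $v$ for the reward $\psi_i$. Applying (1) with the probes as initial distributions gives $N(X+Y)=N(X)+B(X)\,Y\,N(X+Y)$. Therefore
$$J(X+Y,\pi;\omega)-J(X,\pi;\omega)=u^{\mathrm T}Y(I-BY)^{-1}N\,\omega,\tag{15}$$
where $u,B,N$ are all evaluated at $(X,\pi)$. Their entries can be estimated by averaging truncated discounted sums along rollouts in $X$.

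Within a slice, $|Y|_1\le25$. The columns of $B$, and of its empirical version, have $\ell^1$ norm at most $1/50$. So $BY$ has $\ell^1$ operator norm at most $1/2$, and (15) amplifies estimation errors by at most a polynomial in $k,m,q$.

**The Algorithm** The inputs are an accuracy $\varepsilon$, a lower bound $\Delta$ on the response and a failure probability $\xi$, all in $(0,1)$. For sufficiently large absolute constants $C$, set
$$L=\left\lceil C\,\frac{(km^2/\Delta)^{21}}{\varepsilon^7}\right\rceil,\qquad\tau=\frac1{11qL^3},\qquad n=\left\lceil Cq\Big(\frac{km^2L}{\Delta}\Big)^2\log\frac{km^2L}{\Delta\xi}\right\rceil.$$

1. Draw $n$ independent pairs $(X,Z)$ as in the definition of $\Delta_L$. For each pair and each block, form the slice. Let $x_0$ be the entries of $X$ in the block. Select the environments $X_l(x)$ with $x\in(x_0+\tau\mathbb Z^4)\cap Q_3$ and $0\le l\le L$.
2. Collect demonstrations in these environments. For each ordered pair $X,X'$ selected on the same slice, estimate the coefficient vector of $\omega$ in (15), with $\pi=\pi_X$ and $Y=X'-X$, to Euclidean error $\tau$. Call the estimate $\hat g_{X,X'}$.
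3. Find a vector $\zeta$ with $\|\zeta\|_\infty=1/q$ and numbers $w_X$ such that, for all these pairs,
$$w_{X'}\ge w_X+\zeta\cdot\hat g_{X,X'}-2\tau.$$
Return $\hat\omega=\zeta/|\zeta|$.

The last step consists of $2q$ linear feasibility problems, one for each face of a cube. All environments are chosen before any demonstration is seen.

**Theorem 9 (Polynomial Recovery).** *Suppose that the unit vector $\omega$ explains the expert within $\tau$ on $\mathcal X$, and that $\Delta_L\ge\Delta$. With probability at least $1-\xi$, the algorithm returns a vector with $|\hat\omega-\omega|\le\varepsilon$. The number of environments, the number of observed transitions and the running time are polynomial in $q$, $k$, $m$, $1/\Delta$, $1/\varepsilon$, $1/(1-\gamma)$ and $\log(1/\xi)$.*

*Proof.* There are at most $Cnkm^2L\tau^{-4}$ environments. By (15), Hoeffding's inequality and a union bound, polynomially many transitions achieve the accuracy of the second step with probability at least $1-\xi/2$. We assume this event. The linear programs have polynomial size, and their coefficients need only inverse-polynomial precision.

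*Feasibility.* Take $w_X=J(X,\pi_X;\omega)-c_X$, and multiply both $w$ and $\omega$ by $1/(q\|\omega\|_\infty)\le1$. By (3), all constraints hold.

*Every solution is an explanation.* Given a solution, set $\hat c_X=J(X,\pi_X;\hat\omega)-w_X/|\zeta|$. Since $1/q\le|\zeta|\le1$, these costs show that $\hat\omega$ explains the expert within $3q\tau$ on the selected points of each slice.

Partition $Q_3$ into cubes of side $\tau$. Almost surely each contains exactly one lattice point. Extend the policies and both sets of costs to be constant on these cubes. By Lemma 1, this adds at most $8\tau$ to the error in (3). Thus $\omega$ and $\hat\omega$ explain the extended policies within $11q\tau=L^{-3}$, and Lemma 8 applies.

Replacing the expectations in Lemma 8 by averages over the lattice points in $Q_1$ changes them by at most $CL\tau$. Sum these lattice averages over the blocks, and average over the $n$ draws. Call the results $S_1(\omega')$ and $S_2$. We have shown that
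$$S_1(\hat\omega)\le Ckm^2L^{-1/7},\qquad S_2\le Ckm^2\big(|\omega+\hat\omega|+L^{-1}\big)^{1/2}.$$

*The sample detects the response.* The lattices are uniformly shifted, so their averages are unbiased. As in the proof of Theorem 2, we get $\mathbb ES_2\ge\Delta$, and $\mathbb ES_1(e)\ge\Delta$ for every unit vector $e\perp\omega$. Each draw contributes at most $2km^2L$ to $S_2$ before averaging. Its contribution to $S_1$ is a seminorm that is bounded by $2km^2L|\cdot|$ and vanishes at $\omega$.

Apply Hoeffding's inequality to $S_2$, and to $S_1$ on a $\Delta/(8km^2L)$-net of the unit sphere of $\omega^\perp$. By the choice of $n$, with probability at least $1-\xi/2$ we have $S_2\ge\Delta/2$ and $S_1(e)\ge\Delta/2$ on that whole sphere.

The component of $\hat\omega$ orthogonal to $\omega$ has length $|\omega-\hat\omega||\omega+\hat\omega|/2$. Hence (14) holds with $\omega'=\hat\omega$ and $d=\Delta/(km^2)$. It follows that $|\omega-\hat\omega|\le Cd^{-3}L^{-1/7}\le\varepsilon$. ∎

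In finite problems with state rewards, (4) supplies the bound $\Delta$ for every $L$. The response condition then only asks for a lower bound on the average distance $\beta$ between the expert's policies in two random environments.

The recovered reward also transfers. Under any dynamics and within any policy class, a policy that is optimal for $\hat\omega$ loses at most $2\varepsilon$ of normalized return for $\omega$.

## Related Work

The ambiguity of IRL in a single environment was described in (Ng and Russell 2000). Several later works reduce it by changing the dynamics. In (Amin and Singh 2016) the expert is optimal among all policies, and an experimenter who can choose arbitrary transitions elicits the reward through lotteries. Our resets are small lotteries of this kind. The results in (Cao, Cohen, and Szpruch 2021; Rolland et al. 2022; Schlaginhaufen and Kamgarpour 2024) concern experts with a known form of regularization. The active method in (Villin et al. 2026) also relies on entropy regularization, while allowing some misspecification. GIRL and its extension to noisy Jacobians (Ramponi et al. 2020) need only one environment, but require a differentiable parametrization in which the expert's policy is a stationary point.

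The consequences of a wrong behavioral model are analyzed in (Skalse and Abate 2024), and learning such a model is studied empirically in (Shah et al. 2019). The impossibility theorem in (Armstrong and Mindermann 2018) allows arbitrary planners. Model (2) is narrower, and it is one formalization of resource rationality (Lieder and Griffiths 2020). Theorem 4 shows that this restriction can be enough to separate the reward from the expert's limitations.

The closest ideas come from revealed preference. Eliminating an unknown cost by inequalities such as (3) is classical (Rochet 1987). It underlies tests of rational inattention (Caplin and Dean 2015) and the set-valued IRL estimates built on them (Krishnamurthy 2025). Our linear program is of this type, and our contribution is the proof that its solutions collapse to one direction. In static choice models with an unknown additive perturbation, Allen and Rehbeck (2019) identify utility indices from the symmetry of derivatives, under differentiability and exclusion restrictions. Proposition 3 is in that spirit.

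Among our tools, (5) is the envelope theorem (Milgrom and Segal 2002). Lemma 6(b) uses Aleksandrov's argument on the area of subgradient images. It quantifies the known fact that two-dimensional subdifferentials occur only in codimension two (Alberti, Ambrosio, and Cannarsa 1992). To our knowledge, the rigidity inequality of Lemma 7 is new, as are the resulting identification and sample guarantees for arbitrary unknown classes of stationary policies.

## Conclusions and Future Work

An expert that is the best in a fixed class of stationary policies can reveal its reward to a learner who knows nothing else about that class. In finite problems with positive transitions and nonconstant state rewards, the only obstruction is a complete lack of response to the dynamics. For linear rewards on general state spaces, a quantitative response condition gives stability and polynomial recovery.

The results have limits. The expert must adapt to each perturbed environment. Its cost must not depend on the dynamics, which excludes an entropy bonus accumulated along the trajectory. The polynomial in Theorem 9 has a very high degree, so the theorem establishes tractability and does not provide a practical method. Finding the best exponents remains open, as does determining which kinds of memory preserve identifiability.
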